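# Query Learning in Tall Lattices and Tropical Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arias and Balcázar showed that a meet-closed set defined by $m$ implications, in a lattice of height $h$, can be learned with $O(hm^2)$ membership and equivalence queries. We ask whether the height is needed, and show that it is not. Any algorithm that learns a single principal filter with $d$ mistakes yields, with polynomial overhead, one that learns $m$ implications with $O(dm^2)$ queries. In every finite lattice, the best such $d$ determines the query complexity up to a factor $O(m^2)$. As an application, tropical polyhedra of arbitrary dimension, with coefficients written in binary, are exactly learnable in polynomial time.

## 1 Introduction

Horn formulas are among the most expressive classes known to be efficiently learnable from membership and equivalence queries. The algorithm of Angluin, Frazier, and Pitt [4] keeps a list of negative examples and improves them by intersection. Arias and Balcázar [6] showed that only the order structure matters: their algorithm AFP-L works in any finite lattice, and identifies a meet-closed set given by $m$ implications with $O(hm^2)$ queries, where $h$ is the height of the lattice. They also gave certificates of size $O(m^2)$, a bound in which the height does not appear.

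In the hypercube, the height is the length of an example, so there is no reason to question it. Elsewhere it may be exponential in that length, or infinite. On a chain, AFP-L can be made to spend $h$ counterexamples on one implication, by lowering its antecedent one step at a time. What property of a lattice, then, decides how hard its meet-closed sets are to learn?

General results give a partial answer. Let $d$ be the Littlestone dimension [16] of the principal filters. Sets defined by $m$ implications have dimension $O(dm\log m)$ by [11]. Chase and Freitag [9], extending [12], bound the number of queries by the product of dimension and certificate size. This gives $O(dm^3\log m)$ queries, with no useful bound on the time. Efficient algorithms are known in particular settings. For boxes in a grid, the dependence on the side length can be made logarithmic [8, 10], by methods that rely on coordinates and axis-parallel boundaries. Horn formulas over ordered domains are studied in [13].

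A good test case is that of tropical polyhedra, the solution sets of systems of inequalities
$$\min(a_0,\ x_1+a_1,\ldots,x_n+a_n)\ \le\ \min(b_0,\ x_1+b_1,\ldots,x_n+b_n).$$
They are the basic objects of tropical convexity [3], they serve as program invariants [2], and deciding their emptiness is equivalent to solving mean payoff games [1]. They are closed under coordinatewise minimum, and they include both Horn formulas and difference constraints. Yet the lattice $\{1,\ldots,N\}^n$ has height exponential in the bit length of $N$, and the single inequality $x_1\le x_2$ already takes $N-1$ implications. We know of no earlier polynomial-time exact learning algorithm for this class.

We prove three results. First, learning $m$ implications reduces efficiently to learning one principal filter (Theorem 1). Second, in every finite lattice the query complexity lies between $\Omega(d)$ and $O(dm^2)$, even if hypotheses are limited to $m$ implications (Theorem 2). Since $d\le h$, this strengthens both query bounds above. Third, tropical polyhedra are learnable in polynomial time, with hypotheses that have no more inequalities than the target (Theorem 3).

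## 2 Preliminaries

Let $\mathcal L$ be a lattice with a bottom and a top $\top$. It may be infinite, except in Section 5. We use the vocabulary of [6]. A *comparable pair*, or just a pair, is $(\alpha,\beta)$ with $\alpha\le\beta$. An element $u$ *triggers* the pair if $\alpha\le u$, and *violates* it if $\alpha\le u$ and $\beta\not\le u$. A *sublattice* is a subset that contains $\top$ and is closed under meet; closure under join is not required. The elements that violate no pair of a given set form a sublattice, of which that set is a *subbasis*. The *cost* of a sublattice is the least size of a subbasis.

Fix a target $T$ and a subbasis $\Pi$ for it, with $m\ge1$ pairs. The elements of $T$ are *positive* and the others *negative*. A membership query asks whether an element is positive. An equivalence query presents a set $H$, and receives either "yes", if $H=T$, or an arbitrary element of the symmetric difference. Write $V(u)$ for the set of pairs in $\Pi$ that $u$ violates.

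**Lemma 1.** *The set $V(u\wedge v)$ consists of the pairs in $V(u)$ triggered by $v$ and the pairs in $V(v)$ triggered by $u$. In particular, if $z$ is positive, then $V(u\wedge z)$ consists of the pairs in $V(u)$ triggered by $z$.*

*Proof.* The meet violates $(\alpha,\beta)$ exactly when both elements are above $\alpha$ and at least one is not above $\beta$. □

The *principal filter* of $a$ is ${\uparrow}a=\{u\mid a\le u\}$. Let $K\subseteq\mathcal L$ contain the bottom and be closed under join; until Section 6 one may take $K=\mathcal L$. A *filter learner* assigns a guess, which is a subset of $\mathcal L$, to every finite sequence of examples $(u,b)\in\mathcal L\times\{0,1\}$. A *mistake sequence* is one in which each example is misclassified by the guess for the preceding examples. The learner has *mistake bound $d$ on $K$*, for an integer $d\ge1$, if every mistake sequence that agrees with some ${\uparrow}a$, $a\in K$, has length at most $d$. It is *proper* if all its guesses have the form ${\uparrow}a$ with $a\in K$.

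For finite $\mathcal L$ with at least two elements, let $d(\mathcal L)$ be the least mistake bound on $K=\mathcal L$. This is the Littlestone dimension of the principal filters [16]. Guessing the filter of the meet of the examples labeled 1 shows that $d(\mathcal L)\le h$. The halving algorithm shows that $d(\mathcal L)\le\log_2|\mathcal L|$.

## 3 The Algorithm

Assume that both members of each pair in $\Pi$ lie in $K$, and that we have a filter learner with known mistake bound $d$ on $K$. The violators of a pair form the set ${\uparrow}\alpha\setminus{\uparrow}\beta$, so it is natural to let copies of the filter learner guess antecedents and consequents. The difficulty is that we cannot supply them with reliable labels.

For example, take the chain $0<1<\cdots<100$ and the pairs $(10,20)$ and $(60,70)$. Suppose that we hold the negative example $x=65$. On seeing the positive example 40, we tell the copy in charge of the antecedent of $x$ that 40 is outside its filter. Next comes the negative example 15. Since $x\wedge15$ is negative, we refine $x$ to 15 and tell the copy that 15 is inside. No filter fits both labels.

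However, the conflict reveals that the positive element 40 triggers one pair of the target and not the other. We shall see that every conflict yields such an element, and that at most $m-1$ of them are needed.

The algorithm maintains a list of positive elements, called *levels*, whose last member is $\top$. Each level $e$ has a copy $B_e$ of the filter learner and a list $X_e$ of negative elements, called *entries*. Each entry $x$ has a copy $A_x$, which it keeps when its value is lowered. We use the same symbol for a copy and its current guess. An entry $x$ of level $e$ *rejects* $u$ if $u\in A_x\setminus B_e$. The hypothesis $H$ is the set of elements that no entry rejects.

Negative elements are filed as follows, using membership queries.

```
Insert(u):
  e = the first level such that u ∧ e is negative
  y = u ∧ e
  find the first entry x in X_e such that x ∧ y is negative
  if found, replace x by x ∧ y
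  if not found, append x = y to X_e, with a fresh copy A_x
  return (e, x)                      /* now x ≤ u */
```

A *lesson* gives a copy an example that it currently misclassifies, and may attach a *record* to the copy. There are four kinds, each allowed only under the stated condition. Here $x$ is an entry of level $e$.

| Kind | Condition | Example | Record |
|---|---|---|---|
| A1 | $x\le u$ | $(u,1)$ to $A_x$ | none |
| A0 | $x\wedge u$ is positive | $(u,0)$ to $A_x$ | $x\wedge u$ |
| B1 | $u\wedge e$ is positive and $x\wedge u$ is negative | $(u,1)$ to $B_e$ | $u\wedge e$ |
| B0 | $e$ is the first level with $u\wedge e$ negative | $(u,0)$ to $B_e$ | $u\wedge e$ |

Each counterexample produces either one new entry or one lesson.

```
Treat(u):
  if u is in H:                      /* u is negative */
    (e, x) = Insert(u)
    if x is not new:
      give A1 if u is not in A_x, and B0 otherwise
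  else:                              /* u is positive */
    take an entry x, of level e, that rejects u
    give A0 if x ∧ u is positive, and B1 otherwise
```

The labels are checked by an *audit*, which makes the following tests and stops at its first report.

- (a) For each entry $x$, of level $e$, and each record $w$ of $A_x$: if $x\wedge w$ is negative, report $(e,w)$.
- (b) For each level $e$, let $z_1,\ldots,z_s$ be the B1 records of $B_e$. For each B0 record $y$ of $B_e$: if $y\wedge z_1\wedge\cdots\wedge z_s$ is positive, report $(e,z_i)$, where $i$ is least such that $y\wedge z_1\wedge\cdots\wedge z_i$ is positive.

A state is *clean* if the audit would report nothing. A report is used to create a level.

```
Split(e, z):
  insert the level e ∧ z immediately before e
  for each x in X_e, in order, such that x ∧ z is negative:
    replace x by x ∧ z and move it to the new level
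  give both levels fresh copies B, without records
```

Auditing after every counterexample would be too expensive. We therefore group the *rounds*, of one equivalence query each, into *epochs* of $d$ rounds, and undo an epoch if its audit fails.

```
Algorithm LEVELS:
  start with the single level ⊤ and no entries
  repeat:                            /* one epoch */
    save the state
    repeat d times:                  /* one round */
      if EQ(H) = "yes", halt
      otherwise call Treat on the counterexample
    if the audit reports (e, z):
      restore the saved state
      Split(e, z)
```

Within one level, Insert follows the rule of [4, 6] of refining the first suitable entry. The levels play a role similar to the classification tree of Kearns and Vazirani [14]. Running copies of a simpler learner, and restarting them when a class splits, has a precedent in the learning of symbolic automata [5].

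## 4 The Correctness Proof

The algorithm halts only on a correct hypothesis, so it suffices to bound the number of epochs. The *class* $\Pi_e$ of a level $e$ is the set of pairs in $\Pi$ for which $e$ is the first level that triggers them. The classes partition $\Pi$, because the last level is $\top$. They do not change during an epoch. By Lemma 1, if $e$ is the first level with $u\wedge e$ negative, then
$$\emptyset\ne V(u\wedge e)\subseteq V(u)\cap\Pi_e. \tag{1}$$
We say that $z$ *splits* $e$ if $z$ is positive and triggers some, but not all, of the pairs in $\Pi_e$.

### 4.1 Invariant

We maintain the following properties, which hold initially.

- (I1) Every class is nonempty.
- (I2) Every entry $x$ of level $e$ satisfies $x\le e$ and $\emptyset\ne V(x)\subseteq\Pi_e$.
- (I3) If $x$ precedes $x'$ in $X_e$, then $x$ triggers no pair in $V(x')$.

**Lemma 2.** *Insert preserves (I1)–(I3). If $z$ splits $e$, then Split$(e,z)$ preserves them too, changes no existing class other than $\Pi_e$, and takes clean states to clean states.*

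*Proof.* In Insert, (I2) follows from (1) and the inclusion $V(x\wedge y)\subseteq V(x)\cup V(y)$. Every entry preceding the one returned has a positive meet with $y$, so it triggers no pair in $V(y)$. Lowering an entry cannot make it trigger more pairs. Hence (I3) is preserved.

In Split, the class of $e\wedge z$ consists of the pairs of the old $\Pi_e$ that $z$ triggers, and $e$ keeps the rest. Both parts are nonempty, and the other classes are unaffected. By Lemma 1, a moved entry violates only pairs of the first part, and an entry that stays violates only pairs of the second. This gives (I2). No entry and no set $V(x)$ grows, which gives (I3).

Finally, if $x\wedge w$ was positive, so is $x\wedge z\wedge w$. Thus test (a) still passes. Test (b) is vacuous for the two fresh copies and unchanged for the others. □

**Lemma 3.** *Suppose that (I1)–(I3) have held so far, and that the current epoch began in a clean state. If the audit reports $(e,z)$, then $z$ splits $e$.*

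*Proof.* Suppose that test (a) reports a record $w$ of $A_x$. This record is positive. As $x\wedge w$ is negative, $w$ triggers a pair in $V(x)\subseteq\Pi_e$. Earlier in this epoch, the same entry had a value $x^\circ$ with $x^\circ\wedge w$ positive: either when $w$ was recorded or, if $w$ is older than the epoch, at its start. Then $w$ triggers no pair in the nonempty set $V(x^\circ)\subseteq\Pi_e$.

Suppose that test (b) reports $z_i$. The class $\Pi_e$ has not changed during the life of $B_e$. When the positive element $z_i=u\wedge e$ was recorded, some entry $x$ of level $e$ had $x\wedge z_i=x\wedge u$ negative. So $z_i$ triggers a pair in $\Pi_e$. On the other hand, $y'=y\wedge z_1\wedge\cdots\wedge z_{i-1}$ is negative, and $V(y')\subseteq V(y)\subseteq\Pi_e$ by Lemma 1 and (1). Since $y'\wedge z_i$ is positive, $z_i$ triggers no pair in $V(y')$. □

By induction, (I1)–(I3) always hold and every epoch begins in a clean state. By (I1) there are at most $m$ levels. By (I2) and (I3) the sets $V(x)$ are nonempty and pairwise disjoint, so there are at most $m$ entries.

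### 4.2 Termination

**Lemma 4.** *In a clean state, every copy holds at most $d$ examples.*

*Proof.* Each copy holds a mistake sequence, so it suffices to find an element of $K$ whose filter agrees with it.

For $A_x$, choose any $(\alpha,\beta)\in V(x)$. Entries only decrease, so an example $(u,1)$ satisfies $\alpha\le x\le u$. For the same reason, an example $(u,0)$ with record $w$ satisfies $x\wedge u=x\wedge w$. This element is positive by test (a), so $\alpha\not\le u$ by Lemma 1.

For $B_e$, let $\gamma\in K$ be the join of the consequents of those pairs in $\Pi$ that are triggered by all of $z_1,\ldots,z_s$. Each $z_i$ is positive, so $\gamma\le z_i$. Hence $\gamma\le u$ for every example $(u,1)$. Now consider an example $(u,0)$ with record $y$. By test (b) and Lemma 1, some pair $(\alpha,\beta)\in V(y)\subseteq V(u)$ is triggered by every $z_i$. Then $\beta\le\gamma$ and $\beta\not\le u$, so $\gamma\not\le u$. □

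**Lemma 5.** *There are fewer than $5m$ epochs.*

*Proof.* Each undone epoch adds a level, so at most $m-1$ are undone. Consequently at most $2m-1$ copies $B_e$ are ever created.

Consider the epochs that pass their audit. The entries that they create are never removed, so there are at most $m$ of them. Each lesson in these epochs goes to the copy of one of these entries or to a copy $B_e$. By Lemma 4, these epochs contain at most $m+(3m-1)d\le(4m-1)d$ rounds in all, so there are at most $4m-1$ of them. The only remaining epoch is the one in which the algorithm halts. □

### 4.3 Final Analysis

A round takes at most $2m$ membership queries. An epoch begins with at most $2md$ records and adds at most $d$, so its audit takes $O(md)$ queries. A split takes at most $m$. Thus each epoch costs $O(md)$ queries.

If $A_x={\uparrow}a$ and $B_e={\uparrow}b$, then $x$ rejects exactly the violators of $(a,a\vee b)$. Also, all entries, records, and levels other than $\top$ are meets of counterexamples. We have proved:

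**Theorem 1.** *Let $T$ have a subbasis of $m$ pairs of elements of $K$. Given a filter learner with mistake bound $d$ on $K$, LEVELS identifies $T$ with at most $5dm$ equivalence queries and $O(dm^2)$ membership queries, without knowing $m$. Its running time is polynomial in $d$ and $m$, counting lattice operations and calls to the filter learner as single steps. Every membership query is a meet of one or more counterexamples. If the filter learner is proper, every hypothesis is given by at most $m$ pairs of elements of $K$.*

## 5 Certificates and the Query Complexity of a Lattice

Let $\mathcal L$ now be finite, with at least two elements. A filter learner attaining $d(\mathcal L)$ need not be proper, so the hypotheses of LEVELS need not be sublattices. The usual remedy is to replace an inadmissible equivalence query by membership queries on a certificate [12]. This would cost $O(m^2)$ queries per round. We show that the state of LEVELS selects three elements of the certificate that suffice.

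### 5.1 Useful Facts

We use three published results.

**Fact 1** ([6, Lemmas 4–7]). *If $S$ is a sublattice of cost $k$, there are $k$ elements outside $S$, any two of which can be named $u,u'$ so that $u\wedge u'\le z\le u'$ for some $z\in S$.*

There, $z=u\wedge u'$ if the two elements are incomparable, and $z$ is the closure of $u$ in $S$ if $u\le u'$.

**Fact 2** (Auer and Long [7]). *Every deterministic algorithm that learns a class of Littlestone dimension $D$, with membership queries and arbitrary equivalence queries, makes $\Omega(D)$ queries in the worst case.*

**Fact 3** (Linial and Saks [15]). *There is a constant $\delta>0$ such that every nonempty finite poset has an element that belongs to a fraction between $\delta$ and $1-\delta$ of its order ideals.*

### 5.2 The Bounds

**Theorem 2.** *For every $m\ge1$, the sublattices of $\mathcal L$ of cost at most $m$ can be learned with $O(d(\mathcal L)\,m^2)$ queries, using only hypotheses of cost at most $m$. Every deterministic learner needs $\Omega(d(\mathcal L))$ queries, even with arbitrary hypotheses. The implied constants do not depend on $\mathcal L$.*

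*Proof.* The violators of $(a,\top)$ are the elements of ${\uparrow}a$ other than $\top$, and $\top$ belongs to all filters. Hence the sublattices of cost at most 1 have Littlestone dimension at least $d(\mathcal L)$. Fact 2 gives the lower bound.

For the upper bound, run LEVELS with an optimal filter learner and modify each round as follows. Let $t\le m$ be the number of entries.

If $H$ is a sublattice of cost at most $t$, proceed as before. If $H$ is not a sublattice, then either $\top\notin H$, or there are $u,u'\in H$ with $u\wedge u'\notin H$. At most three membership queries find a counterexample, which we pass to Treat.

It remains to handle a sublattice $H$ of cost greater than $t$. Order the entries by level, and then by position in their list. By Fact 1 and the pigeonhole principle, there are $u,u'\notin H$ and $z\in H$, with $u\wedge u'\le z\le u'$, such that the first entry rejecting $u$ is also the first entry rejecting $u'$. Call this entry $x$, and its level $e$.

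Query $u$, $u'$, and $z$. If one is a counterexample, pass it to Treat. Otherwise $u$ and $u'$ are negative and $z$ is positive. Call Insert$(u)$, and let $x'$ be the entry returned. If $x'$ is new, the round ends. If it is an old entry other than $x$, the round ends with a lesson:

- If $x'$ precedes $x$, it does not reject $u$. Give A1 or B0 for $x'$, as in Treat.
- If $x'$ follows $x$ in $X_e$, then $x\wedge u=x\wedge u\wedge e$ was found positive. Give A0 for $x$.
- If $x'$ belongs to a later level, then $u\wedge e$ is positive. Give A0 or B1 for $x$, according to whether $x\wedge u$ is positive or negative.

In the last two cases the example is misclassified because $u\in A_x\setminus B_e$.

If $x'$ is $x$, no guess has changed, and we do the same with $u'$. Suppose that this also returns $x$. Now $x\le u\wedge u'\le z$, so $z$ triggers the pairs in $V(x)\subseteq\Pi_e$. By (1), $u'$ violates some $(\alpha,\beta)\in\Pi_e$. If $z$ triggered this pair, we would have $\beta\le z\le u'$, which is false. Thus $z$ splits $e$. We end the epoch at once, restore the saved state, and call Split$(e,z)$.

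Each modified round takes $O(m)$ queries, and either creates an entry, gives one allowed lesson, or undoes the epoch with a valid split. The proofs of Lemmas 2–5 and the count in Section 4.3 use nothing else about rounds. □

In every finite lattice, then, learning $m$ implications takes at most $O(m^2)$ times as many queries as learning one. We make no claim about the running time in Theorem 2, nor about the optimality of the factor $m^2$. For distributive lattices the parameter has a simple value.

**Corollary 1.** *If $\mathcal L$ is distributive, the query complexity of its sublattices of cost at most $m$ lies between $\Omega(\log|\mathcal L|)$ and $O(m^2\log|\mathcal L|)$.*

*Proof.* We need only show $d(\mathcal L)=\Omega(\log|\mathcal L|)$. Represent $\mathcal L$ as the lattice of ideals of a poset $P$. The example $\{q\in P\mid q\not\ge p\}$ lies in the filter of an ideal $I$ exactly when $p\notin I$. After any sequence of such examples, the candidates for $I$ correspond to the ideals of the subposet of undecided elements. While two candidates remain, Fact 3 provides an example for which either label keeps a fraction at least $\delta$ of them. An adversary can therefore force $\log|\mathcal L|/\log(1/\delta)$ mistakes. □

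## 6 Tropical Polyhedra and the Learning Algorithm

Examples are now points of $\mathbb Q^n$. The meet is the coordinatewise minimum, and $x+c$ denotes the result of adding the scalar $c$ to every coordinate. Coefficients are integers or infinite. We say that they are *bounded by $N$* if the finite ones have absolute value at most $N$.

It suffices to treat homogeneous systems, with $a_0=b_0=+\infty$. Indeed, the constants can be attached to a new variable $x_0$. Then $(x_0,x)$ solves the new system exactly when $x-x_0$ solves the old one, so queries and answers translate in both directions.

For $\alpha\in(\mathbb Z\cup\{-\infty\})^n$, put $\langle x,\alpha\rangle=\min_j(x_j-\alpha_j)$. A homogeneous inequality then reads
$$\langle x,\alpha\rangle\le\langle x,\beta\rangle. \tag{2}$$
Replacing $\beta$ by $\alpha\vee\beta$ does not change its solutions, so we assume $\alpha\le\beta$. The solutions are closed under meet and under adding scalars.

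For $c\in\mathbb Z$, call $(\alpha+c,\beta+c)$ the *shift by $c$* of the pair $(\alpha,\beta)$. A point $u\in\mathbb Z^n$ violates this shift exactly when
$$\langle u,\beta\rangle<c\le\langle u,\alpha\rangle. \tag{3}$$
On integer points, therefore, one inequality amounts to the infinitely many shifts of one pair. We shall use a single positive example to move every counterexample to a position where only one shift of each pair matters.

### 6.1 Useful Facts

We work in $\mathcal L=(\mathbb Z\cup\{\pm\infty\})^n$, with $K=D^n$ and $D=\{-\infty\}\cup\{-R,\ldots,R\}$. The following bound is essentially that of Chen and Maass for boxes [10]. We include a short proof by multiplicative weights.

**Lemma 6.** *There is a proper filter learner with mistake bound $\lceil6n^2\ln|D|\rceil$ on $K$, whose running time is polynomial in $n$, $\log R$, and the length of its input.*

*Proof.* For each coordinate $j$, keep weights $w_j(v)$ for $v\in D$, initially 1, with sum $W_j$. Guess ${\uparrow}a$, where $a_j$ is the least value such that the values greater than $a_j$ weigh at most $W_j/(2n)$. The values $v\ge a_j$ then weigh more than $W_j/(2n)$.

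On a mistake $(u,1)$, choose $j$ with $u_j<a_j$ and set $w_j(v)=0$ for all $v\ge a_j$. On a mistake $(u,0)$, double $w_j(v)$ for all $j$ and all $v>a_j$. The weight of $-\infty$ never changes, so $W_j>0$ on every input.

If the examples agree with ${\uparrow}\alpha$, where $\alpha\in K$, consider $\Phi=\prod_j w_j(\alpha_j)/W_j$. It starts at $|D|^{-n}$ and never exceeds 1. In a mistake of the first kind, $\alpha_j\le u_j<a_j$, so $\Phi$ is multiplied by at least $(1-1/(2n))^{-1}$. In one of the second kind, some $\alpha_j>u_j\ge a_j$, so $\Phi$ is multiplied by at least $2(1+1/(2n))^{-n}$. Both factors exceed $\exp(1/(6n))$, which gives the bound.

Each $w_j$ is a step function that gains at most one step per mistake, so the guesses can be computed in polynomial time. □

The next lemma replaces rational counterexamples by small integer ones.

**Lemma 7.** *Given $x\in\mathbb Q^n$ and an integer $M\ge1$, one can compute in polynomial time $n$ points of $\{0,\ldots,3nM\}^n$ such that an inequality (2) with coefficients bounded by $M$ holds at $x$ if and only if it holds at all $n$ points.*

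*Proof.* Start with the points $\lfloor x-x_j\rfloor$, for $1\le j\le n$, rounded coordinatewise. We have $\langle\lfloor x-t\rfloor,\alpha\rangle=\lfloor\langle x,\alpha\rangle-t\rfloor$, so an inequality that holds at $x$ holds at all of them.

Suppose that it fails at $x$. If $\langle x,\alpha\rangle=+\infty$, it fails everywhere. Otherwise choose $j$ attaining the minimum in $\langle x,\alpha\rangle$. Then $\langle x,\alpha\rangle-x_j$ is an integer greater than $\langle x,\beta\rangle-x_j$, so the inequality fails at the $j$-th point.

Finally, in each point, shrink to $2M+1$ every larger gap between consecutive coordinate values, and translate the least coordinate to 0. This preserves all comparisons $u_i+a\le u_j+b$ with $|a|,|b|\le M$. □

### 6.2 Centering the Counterexamples

Let the target $T$ be given by $m$ inequalities with pairs $(\alpha_k,\beta_k)$ and coefficients bounded by $N\ge1$. Suppose that we know a point $z_0\in T\cap\{0,\ldots,3nN\}^n$.

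An inequality whose $\alpha_k$ has no finite coordinate holds everywhere or nowhere, so it can be dropped. Replacing a pair by one of its shifts does not change its inequality. For the analysis, we may thus assume
$$\langle z_0,\alpha_k\rangle=0\quad\text{for all }k. \tag{4}$$
The shifts needed have absolute value at most $3nN+N$. Hence all $\alpha_k$ and $\beta_k$ lie in $K$ if we set $R=5nN$.

Let $T_0\subseteq\mathcal L$ be the sublattice defined by these pairs alone, without their shifts. Call $u\in\mathbb Z^n$ *centered* if it violates no nonzero shift of any of them. Three properties are immediate:

- Every integer point of $T$ is centered.
- Meets of centered points are centered.
- A centered point lies in $T$ if and only if it lies in $T_0$.

**Lemma 8.** *For every $u\in\mathbb Z^n\setminus T$ there is an integer $c^*$, with $|c^*|\le\|u\|_\infty+R$, such that for all $c\in\mathbb Z$,*
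$$(u-c)\wedge z_0\notin T\iff c\ge c^*.$$
*The point $(u-c^*)\wedge z_0$ is centered.*

*Proof.* By (3), every shift violated by $u$ is by an amount of absolute value at most $\|u\|_\infty+R$. Let $c^*$ be the least such amount, over all the pairs.

The point $z_0$ violates no shift. By (4), it triggers the shift of a pair by $s$ exactly when $s\le0$. Apply Lemma 1, whose proof does not need finiteness, to the set of all shifts. It shows that $(u-c)\wedge z_0$ violates the shift of the $k$-th pair by $s$ exactly when $s\le0$ and $u$ violates its shift by $s+c$. Such $k$ and $s$ exist exactly when $c\ge c^*$. For $c=c^*$, minimality forces $s=0$. □

For example, let $T$ be given by $x_1\le x_2+3$, so that $\alpha=(0,-\infty)$ and $\beta=(0,-3)$, and let $z_0=(0,0)$. The point $u=(20,7)$ violates the shifts by $11,\ldots,20$. Taking $c=10$ gives the positive point $(0,-3)$. Taking $c^*=11$ gives $(0,-4)$, which violates only the unshifted pair.

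### 6.3 Final Analysis

**Theorem 3.** *Let $T\subseteq\mathbb Q^n$ be a tropical polyhedron defined by $m\ge1$ inequalities with coefficients bounded by $N\ge1$, and let $\ell=\log_2(2nN)$. A deterministic algorithm, given $n$ and $N$, identifies $T$ with $O(mn^2\ell)$ equivalence queries and $O(mn^2\ell\,(m+n+\ell))$ membership queries. Every hypothesis is a system of at most $m$ tropical inequalities. The running time is polynomial in $n$, $m$, $\log N$, and the bit length of the longest counterexample.*

*Proof.* We may assume that the system is homogeneous. First present the empty set, given by $+\infty\le x_1$. If it is refused, Lemma 7 with $M=N$ turns the counterexample into a point $z_0$ as above.

Now simulate LEVELS on the target $T_0$, using the filter learner of Lemma 6, for which $d=O(n^2\ell)$. We shall give it only centered counterexamples. Its membership queries are meets of these, hence centered, and so the oracle for $T$ answers them correctly for $T_0$.

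Suppose that LEVELS presents a hypothesis $H_0$, given by at most $m$ pairs of elements of $K$. Let $H\subseteq\mathbb Q^n$ be defined by the corresponding inequalities (2). An integer point lies in $H$ exactly when all its translates by integer scalars lie in $H_0$.

If $z_0\notin H$, put $u=z_0$. Otherwise ask the equivalence query $H$, and stop if the answer is "yes". If a counterexample is returned, Lemma 7 with $M=R$, followed by $n$ membership queries, gives an integer point $u$ on which $H$ and $T$ differ, with $\|u\|_\infty\le3nR$. There are two cases.

- Suppose $u\in T\setminus H$. Take a pair $(a,b)$ of $H_0$ whose inequality fails at $u$, and let $c=\langle u,b\rangle+1$. By (3), $u-c$ violates $(a,b)$. It also lies in $T$. Thus it is a centered point of $T_0\setminus H_0$.
- Suppose $u\in H\setminus T$, in which case $z_0\in H$. Find the number $c^*$ of Lemma 8 by binary search, with $O(\ell)$ membership queries. The point $(u-c^*)\wedge z_0$ lies in $H$, which is closed under meet and under adding scalars. It is centered and outside $T$. Thus it is a centered point of $H_0\setminus T_0$.

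In either case, return this point to LEVELS.

All answers in the simulation are correct for $T_0$. By Theorem 1, LEVELS can receive at most $5dm$ counterexamples, so one of our equivalence queries succeeds within that many rounds. We make $O(dm^2)$ membership queries on its behalf, and $O(n+\ell)$ more per round. All the points passed to LEVELS have coordinates of $O(\ell)$ bits, so the time bound follows from Theorem 1 and Lemmas 6 and 7. □

The algorithm never tests a system for feasibility or redundancy. In particular, it solves no mean payoff game.

## References

[1] Akian, M., Gaubert, S., Guterman, A.: Tropical polyhedra are equivalent to mean payoff games. International Journal of Algebra and Computation 22(1) (2012)

[2] Allamigeon, X., Gaubert, S., Goubault, É.: Inferring min and max invariants using max-plus polyhedra. In: SAS 2008. LNCS 5079, pp. 189–204 (2008)

[3] Allamigeon, X., Katz, R.D.: Minimal external representations of tropical polyhedra. Journal of Combinatorial Theory, Series A 120, 907–940 (2013)

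[4] Angluin, D., Frazier, M., Pitt, L.: Learning conjunctions of Horn clauses. Machine Learning 9, 147–164 (1992)

[5] Argyros, G., D'Antoni, L.: The learnability of symbolic automata. In: CAV 2018. LNCS 10981, pp. 427–445 (2018)

[6] Arias, M., Balcázar, J.L.: Query learning and certificates in lattices. In: ALT 2008. LNAI 5254, pp. 303–315 (2008)

[7] Auer, P., Long, P.M.: Structural results about on-line learning models with and without queries. Machine Learning 36, 147–181 (1999)

[8] Beimel, A., Kushilevitz, E.: Learning boxes in high dimension. Algorithmica 22, 76–90 (1998)

[9] Chase, H., Freitag, J.: Bounds in query learning. In: COLT 2020. arXiv:1904.10122

[10] Chen, Z., Maass, W.: On-line learning of rectangles and unions of rectangles. Machine Learning 17, 201–223 (1994)

[11] Ghazi, B., Golowich, N., Kumar, R., Manurangsi, P.: Near-tight closure bounds for Littlestone and threshold dimensions. In: ALT 2021. arXiv:2007.03668

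[12] Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., Wilkins, D.: How many queries are needed to learn? Journal of the ACM 43, 840–862 (1996)

[13] Hermann, M., Salzer, G.: Efficient learning of Horn formulas over finite totally ordered domains. In: MIWAI 2025, Part II, pp. 80–92. Springer (2025)

[14] Kearns, M.J., Vazirani, U.V.: An Introduction to Computational Learning Theory. MIT Press (1994)

[15] Linial, N., Saks, M.: Every poset has a central element. Journal of Combinatorial Theory, Series A 40, 195–210 (1985)

[16] Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 2, 285–318 (1988)
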